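# The Exact Complexity of Predicting Solvable Group Cellular Automata and a Single Defect of Rule 18

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moore and Pnin showed that a cellular automaton (CA) whose rule is multiplication in a finite solvable group can be predicted $t$ steps ahead in parallel time $\mathcal O(\log^2 t)$, or $\mathcal O(\log t)$ if the group is nilpotent. We prove completeness theorems that show how far these bounds can be lowered.

Let $R$ be the last term of the lower central series of a finite group $G$. For every prime $p$ dividing $|R|$, predicting the CA of $G$ is $\mathbf{Mod}_p\mathbf L$-hard, that is, at least as hard as determinants mod $p$. If $G$ is solvable and not nilpotent, prediction is equivalent to determinants modulo these primes under constant-depth Turing reductions. In particular, the CA of $S_3$ is $\mathbf{Mod}_3\mathbf L$-complete.

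We also treat Moore and Pnin's three-state rule with annihilating defects, which describes a single defect of elementary rule 18. Under the same reductions, predicting it is equivalent to testing whether one sequence is a subsequence of another. It is therefore in logarithmic space, and it is $\mathbf{NC}^1$-hard even with one defect.

## 1 Introduction

A *quasidirect product* builds a non-linear system out of linear ones. One component evolves on its own and sets the coefficients of a linear rule for another. The group $S_3$ is an example. Its elements can be written as pairs with $a\in\mathbb Z_2$ and $b\in\mathbb Z_3$, multiplied by

$$(a,b)(a',b')=(a+a',\ b+(-1)^a b').$$

Consider the cellular automaton (CA) in which each site is replaced by its product with its right neighbor. The $a$'s can be read off from Pascal's triangle mod 2. Once they are known, finding the $b$'s after $t$ steps means multiplying $t$ matrices, which takes parallel time $\mathcal O(\log^2t)$.

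Moore and Pnin [13] used this idea to place the CA of every finite solvable group in $\mathbf{ACC}^1$. They obtained the better bound $\mathbf{ACC}^0$ for nilpotent groups. They also placed in $\mathbf{ACC}^1$ a three-state rule $\star$ which reproduces the motion of a defect in elementary rule 18.

It is natural to suspect that faster algorithms exist, because these matrices are very special. A light-cone contains about $t^2/2$ coefficients, all fixed by $t+1$ initial values, and changing one initial value changes a whole Sierpiński triangle of them. We cannot simply put a gate in one place and leave its surroundings alone.

The closest hardness results avoid this difficulty by allowing arbitrary wiring. Beaudry, McKenzie, Péladeau and Thérien [3] showed that circuit evaluation is $\mathbf P$-complete over non-solvable groups and $\mathbf{Mod}_p\mathbf L$-complete over non-trivial $p$-groups. Kawałek and Krzaczkowski [11] captured determinants mod $p$ by non-uniform circuits over suitable solvable algebras. Such results need not carry over to CAs, since the CA of a $p$-group is in $\mathbf{ACC}^0$.

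Work on the CAs themselves has produced algorithms, structure theorems and explicit solutions [7, 12, 13, 14]. The only published lower bounds on parallel time that we know to apply to solvable group CAs, or to $\star$, are those for the modular sums computed by their linear parts.

We show that the special form of the matrices gives no advantage for $S_3$. More generally, every non-nilpotent finite group has a CA that can compute determinants modulo certain primes (theorem 1). For solvable groups, these determinants account for all the difficulty (theorem 2). The rule $\star$ behaves differently: its upper bound can be lowered to logarithmic space, and we identify its complexity as well (theorem 3).

Both constructions work in a long, narrow strip of space-time. For groups, we find an operation that makes a desired change along with some unwanted ones, and we repeat it until the unwanted ones cancel. For $\star$, we encode the initial row so that a defect ignores the unwanted changes.

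## 2 Definitions

The CA of a finite algebra $(A,\cdot)$ is given by

$$s_{t+1,x}=s_{t,x}\cdot s_{t,x+1}.$$

The problem $\mathrm{PRED}(A)$ takes a row $s_{0,0},\ldots,s_{0,t}$ and a subset $F\subseteq A$, and asks whether $s_{t,0}\in F$.

A *section* of a group $G$ is a quotient $H$ of one of its subgroups. Then $\mathrm{PRED}(H)$ reduces to $\mathrm{PRED}(G)$: lift each letter, and replace $F$ by its preimage.

The *nilpotent residual* $R$ of $G$ is the last term of its lower central series. Equivalently, it is the smallest normal subgroup with nilpotent quotient. Thus $G$ is nilpotent exactly when $R=1$.

All circuit families have polynomial size and are logspace-uniform. $\mathbf{AC}^0$ circuits have constant depth, with NOT gates and unbounded fan-in AND and OR gates. $\mathbf{ACC}^0[m]$ also allows sums mod $m$, and $\mathbf{ACC}^0$ is the union over $m$. Allowing depth $\mathcal O(\log n)$ gives $\mathbf{ACC}^1$. $\mathbf{NC}^k$ circuits have fan-in two and depth $\mathcal O(\log^k n)$, and $\mathbf L$ is logarithmic space.

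We write $\mathbf{AC}^0(X)$ for the problems solved by $\mathbf{AC}^0$ circuits with oracle gates for $X$. Two problems are *equivalent* if each lies in $\mathbf{AC}^0$ of the other.

For a prime $p$, the class $\mathbf{Mod}_p\mathbf L$ consists of the problems that ask whether a nondeterministic logspace machine has a number of accepting paths that is non-zero mod $p$. We use the following standard facts [5, 10].

- We have $\mathbf{ACC}^0\subseteq\mathbf{NC}^1\subseteq\mathbf L\subseteq\mathbf{Mod}_p\mathbf L\subseteq\mathbf{ACC}^1\subseteq\mathbf{NC}^2$, and $\mathbf{AC}^0(\mathbf{Mod}_p\mathbf L)=\mathbf{Mod}_p\mathbf L$.
- The problem $\mathrm{PATHS}_p$ is complete for $\mathbf{Mod}_p\mathbf L$ under $\mathbf{AC}^0$ many-one reductions. Its input is a bit $e_{ij}$ for each $0\le i<j<k$, saying whether there is an edge from $i$ to $j$. It asks whether the number of paths from $0$ to $k-1$ is non-zero mod $p$.
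- Computing determinants over $\mathbb Z_p$ is equivalent to $\mathrm{PATHS}_p$.

By Lucas' theorem, binomial coefficients with polynomially bounded arguments can be computed modulo a fixed prime in logarithmic space.

## 3 Driving a strip from its boundary

Let $p$ and $q$ be distinct primes. Let $K$ be a finite field of characteristic $p$, and let $\omega\in K$ have multiplicative order $q$. Define the group $H(K,\omega)$ on $\mathbb Z_q\times K$ by

$$(a,b)(a',b')=(a+a',\ b+\omega^a b').$$

We study the strip of columns $0\le x<k$ in its CA, where $k\ge2$. Number these columns from the right, so that *cell* $j$ is column $k-1-j$. The state of the strip is a pair of vectors $(a,b)\in\mathbb Z_q^k\times K^k$.

Let $\delta_0,\ldots,\delta_{k-1}$ be the unit vectors. Let $J$ be the shift with $J\delta_j=\delta_{j+1}$ and $J\delta_{k-1}=0$. If column $k$ holds $(c,0)$, one step of the CA acts on the strip by

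$$T_c(a,b)=\big((I+J)a+c\delta_0,\ M(a)b\big),\qquad M(a)=I+\mathrm{diag}(\omega^{a_j})\,J. \tag{1}$$

We call $c$ the *control*. Each $T_c$ is a permutation, and its action on the first $j$ cells does not depend on the other cells.

Let $Q$ be the least power of $q$ greater than $k$, and let $P$ be the least power of $p^{q-1}$ that is at least $k$. Both are $\mathcal O(k)$, and $P\equiv1\pmod q$. Every unitriangular matrix over $K$ of size at most $k$ has $P$-th power $I$, since $(I+X)^P=I+X^P$.

**Lemma 1.** *Any sequence of controls $c_0,\ldots,c_{t-1}$ is supplied by the initial values*

$$s_{0,k+i}=\Big(\sum_{r=0}^i(-1)^{i-r}\binom ir c_r,\ 0\Big),\qquad 0\le i<t. \tag{2}$$

*Moreover, $T_c^{PQ}$ is the identity for every $c$.*

**Proof.** The columns $x\ge k$ do not depend on the strip, and they stay in the Abelian subgroup $\mathbb Z_q\times\{0\}$. In additive notation, $s_{r,k}=\sum_i\binom ri s_{0,k+i}$. This equals $(c_r,0)$ by binomial inversion.

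The map $(c,a)\mapsto(c,(I+J)a+c\delta_0)$ is unitriangular of size $k+1$ over $\mathbb Z_q$, so its $Q$-th power is the identity. Hence $T_c^Q$ fixes $a$ and multiplies $b$ by a unitriangular matrix depending only on $a$. The $P$-th power of that matrix is $I$. ∎

A *word* is a product of maps $T_c^{\pm1}$, applied from right to left. It is *balanced* if its exponents sum to zero. By lemma 1, the CA can carry out any word.

The main step is to change a single $a_j$ while leaving everything else in the strip as it was.

**Lemma 2.** *For each $j$ there is a balanced word $\sigma_j$ of length $\mathcal O(k^2)$ such that $\sigma_j(a,b)=(a+\delta_j,b)$ for all $a$ and $b$.*

**Proof.** Put $\gamma_i=(-1)^{j-i}\binom ji$ and

$$\rho_j=T_{\gamma_0}T_{\gamma_1}\cdots T_{\gamma_j}\,T_0^{-(j+1)}.$$

By (1), this word adds to $a$ the vector

$$\sum_{i=0}^j\gamma_i(I+J)^i\delta_0=J^j\delta_0=\delta_j.$$

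To find its effect on $b$, compare two runs of $j+1$ steps from the state $T_0^{-(j+1)}(a,b)$. The first uses zero controls and ends at $(a,b)$. The second uses $\gamma_j,\ldots,\gamma_0$ and ends at $\rho_j(a,b)$.

We claim that after $r\ge1$ steps the runs agree at all cells from $r$ on, while at cell $r-1$ the second value is the first multiplied on the right by $y=(1,0)$. For $r=1$ this holds because $\gamma_j=1$. It persists because the new value of cell $r$ is its old value times that of cell $r-1$, and multiplication is associative.

Right multiplication by $y$ does not change the $b$-component. Taking $r=j+1$, we see that $\rho_j$ fixes $b_i$ for every $i\ge j$.

On the first $j$ cells, $\rho_j$ fixes the $a$'s and multiplies the $b$'s by a unitriangular matrix depending only on those $a$'s. So $\sigma_j=\rho_j^P$ fixes all of $b$, and it adds $P\delta_j=\delta_j$ to $a$. ∎

We can now choose the coefficients in (1) freely, and use them to perform row operations. Put $\kappa=q(\omega-1)$, which is non-zero in $K$, and write $E_{ji}$ for the matrix units.

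**Lemma 3.** *For $0\le i<j<k$ there is a balanced word $X_{ji}$ of length $\mathcal O(k^4)$ such that*

$$X_{ji}(0,b)=\big(0,\ (I+\kappa^{j-i}E_{ji})\,b\big).$$

*These words can be listed in space $\mathcal O(\log k)$.*

**Proof.** Let $Z(v)=\prod_j\sigma_j^{v_j}$, with $0\le v_j<q$. This word adds $v$ to $a$. For any $u,v\in\mathbb Z_q^k$, the balanced word

$$Z(-(I+J)v)\;T_0\;Z(v-u)\;T_0^{-1}\;Z((I+J)u) \tag{3}$$

sends $(0,b)$ to $(0,M(v)M(u)^{-1}b)$.

Take $u=c\delta_{j-1}$ and $v=u+\delta_j$, so that $M(v)=M(u)+(\omega-1)E_{j,j-1}$. Then (3) changes only $b_j$. It adds $(\omega-1)z_{j-1}$ to it, where $z=M(u)^{-1}b$. Forward substitution gives

$$z_{j-1}=b_{j-1}-\omega^c z_{j-2}.$$

Here $z_{j-2}$ depends on $b_0,\ldots,b_{j-2}$ but not on $c$, and $z_{-1}=0$.

Apply (3) once for each $c\in\mathbb Z_q$. Since $\sum_c\omega^c=0$, the total added to $b_j$ is $\kappa b_{j-1}$. This defines $X_{j,j-1}$. Its length is $\mathcal O(k^2)$, because each vector in (3) has at most three non-zero entries.

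For $j-i>1$ we use commutators, as in Barrington [2] and Ben-Or and Cleve [4]. With $m=\lfloor(i+j)/2\rfloor$, put

$$X_{ji}=X_{jm}X_{mi}X_{jm}^{-1}X_{mi}^{-1}.$$

This works because the corresponding commutator of $I+\alpha E_{jm}$ and $I+\beta E_{mi}$ is $I+\alpha\beta E_{ji}$. The recursion has depth at most $\lceil\log_2k\rceil$, so it multiplies the length by $\mathcal O(k^2)$.

To list the word, we store two bits for each level of the recursion. From these we can recompute the current indices and whether the current subword is inverted. At the bottom level a constant number of counters suffices. ∎

## 4 CAs based on non-nilpotent groups

The groups of the last section occur inside every non-nilpotent group. This is a standard consequence of two theorems, both found in [8]:

- (Frobenius) If $N_G(U)/C_G(U)$ is a $p$-group for every $p$-subgroup $U$ of $G$, then $G$ has a normal subgroup of order prime to $p$ and of $p$-power index.
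- (Burnside) A non-trivial automorphism of a $p$-group $U$, of order prime to $p$, acts non-trivially on the elementary Abelian Frattini quotient $U/\Phi(U)$.

**Lemma 4.** *If $p$ divides the order of the nilpotent residual of $G$, then $G$ has a section $H(K,\omega)$ with $K$ of characteristic $p$.*

**Proof.** A normal subgroup of $p$-power index contains $R$, so its order is divisible by $p$. By Frobenius' theorem, there are a $p$-subgroup $U$, a prime $q\ne p$, and an element $y$ of $q$-power order that normalizes $U$ without centralizing it.

By Burnside's theorem, $y$ acts non-trivially on $U/\Phi(U)$. By Maschke's theorem, it acts non-trivially on some irreducible quotient $U/U_0$ of this module. The endomorphisms of $U/U_0$ generated by $y$ form a field $K$, over which $U/U_0$ has dimension one.

Replace $y$ by a power of itself that acts as a scalar $\omega$ of order $q$. Then $y^q$ is central in $U\langle y\rangle/U_0$, and the quotient by $\langle y^q\rangle$ is $H(K,\omega)$. ∎

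**Theorem 1.** *Let $G$ be a finite group, and let $p$ be a prime dividing the order of its nilpotent residual. Then $\mathrm{PRED}(G)$ is $\mathbf{Mod}_p\mathbf L$-hard. The reduction is many-one and lies in $\mathbf{ACC}^0[q]$ for a prime $q\ne p$ dividing $|G|$.*

**Proof.** By lemma 4 we may take $G=H(K,\omega)$. We reduce from $\mathrm{PATHS}_p$ with $k$ nodes.

In each word $X_{ji}$, replace every $T_c^{-1}$ by $T_c^{PQ-1}$. This gives a sequence of controls with the same effect. Its length is a multiple of $PQ$, since $X_{ji}$ is balanced.

Now multiply all these controls by the input bit $e_{ij}$. If $e_{ij}=1$, the sequence performs $X_{ji}$. If $e_{ij}=0$, it performs a power of $T_0^{PQ}$, which is the identity.

Start the strip in the state $(0,\delta_0)$, and run these sequences for all pairs $i<j$ in order of increasing $j$. This takes $t=\mathcal O(k^8)$ steps. At the end,

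$$b_0=1,\qquad b_j=\sum_{i<j}e_{ij}\,\kappa^{j-i}\,b_i\quad(j\ge1).$$

By induction, $b_j$ is $\kappa^j$ times the number of paths from $0$ to $j$. Since $s_{t,0}=(0,b_{k-1})$, the answer is yes exactly when $s_{t,0}$ is not the identity.

By (2), each initial value outside the strip is given by a linear form over $\mathbb Z_q$ in the bits $e_{ij}$. Its coefficients depend only on $k$ and can be computed in logarithmic space. So the reduction is in $\mathbf{ACC}^0[q]$. ∎

Thus the $\mathbf{ACC}^0$ bound of [13] cannot be extended to even one more group without a collapse:

**Corollary.** *If any non-nilpotent finite group has its CA in $\mathbf{ACC}^0$, then $\mathbf{ACC}^0=\mathbf{NC}^1=\mathbf L=\mathbf{Mod}_p\mathbf L$ for some prime $p$.*

## 5 The matching bound for solvable groups

For the upper bound we follow the layer-by-layer method of [13], keeping track of which layers need matrix products.

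**Theorem 2.** *Let $G$ be a non-trivial finite solvable group with nilpotent residual $R$. If $R\neq1$, then*

$$\mathbf{AC}^0(\mathrm{PRED}(G))=\mathbf{AC}^0\big(\mathbf{Mod}_p\mathbf L:\ p\text{ divides }|R|\big).$$

*In particular, if $R$ is a non-trivial $p$-group, then $\mathrm{PRED}(G)$ is $\mathbf{Mod}_p\mathbf L$-complete under logspace many-one reductions. If $R=1$, then $\mathbf{AC}^0(\mathrm{PRED}(G))=\mathbf{ACC}^0[m]$, where $m$ is the product of the primes dividing $|G|$.*

**Proof.** If a prime $q$ divides $|G|$, then $G$ contains $\mathbb Z_q$. When $t+1$ is a power of $q$ we have $\binom tx\equiv(-1)^x\pmod q$, so the CA of this subgroup computes the alternating sum of its row. Hence sums mod $q$ lie in $\mathbf{AC}^0(\mathrm{PRED}(G))$. Together with theorem 1, this gives the inclusions from right to left.

For the converse, take a chief series $G=G_0\supset G_1\supset\cdots\supset G_\ell=1$ passing through $R$. Suppose we know the whole light-cone modulo $G_i$. We compute it modulo $G_{i+1}$.

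The factor $A=G_i/G_{i+1}$ is a vector space over some $\mathbb Z_p$. Fix representatives for its cosets in $G/G_{i+1}$. In this quotient write $s_{t,x}=b_{t,x}r_{t,x}$, where $b_{t,x}\in A$ and the representative $r_{t,x}$ is known. Writing $A$ additively, we have

$$b_{t+1,x}=b_{t,x}+g_{t,x}(b_{t,x+1})+h_{t,x}. \tag{4}$$

Here $g_{t,x}$ is conjugation by $r_{t,x}$, and $h_{t,x}=r_{t,x}r_{t,x+1}r_{t+1,x}^{-1}\in A$. Both are known.

If the factor lies above $R$, it is a chief factor of the nilpotent group $G/R$, so it is central. Then every $g_{t,x}$ is the identity. Each $b_{t,x}$ is a sum of initial values and $h$'s with binomial coefficients, and can be computed in $\mathbf{ACC}^0[p]\subseteq\mathbf L$.

If the factor lies below $R$, then $p$ divides $|R|$. Form an acyclic graph with a node for each coordinate of each $b_{t,x}$, and a source that supplies the initial values and the $h$'s. Represent each coefficient $c\in\{0,\ldots,p-1\}$ by $c$ parallel paths of length two. By (4), each coordinate is the number of paths from the source to its node, mod $p$. We find this residue with $p$ queries to $\mathrm{PATHS}_p$, adding $0,\ldots,p-1$ extra paths.

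There are a constant number of layers, and all sites in a layer are handled in parallel. This proves both equalities. If $R$ is a non-trivial $p$-group, membership follows from $\mathbf{AC}^0(\mathbf{Mod}_p\mathbf L)=\mathbf{Mod}_p\mathbf L$, and hardness from theorem 1. ∎

**Example 1.** For an odd prime $p$, the dihedral group of order $2p$ has $R=\mathbb Z_p$, so its CA is $\mathbf{Mod}_p\mathbf L$-complete. The case $p=3$ is $S_3$.

**Example 2.** The group $A_4$ has $R=\mathbb Z_2^2$, and the binary tetrahedral group has $R=Q_8$. Both CAs are $\mathbf{Mod}_2\mathbf L$-complete. For $S_4$ we have $R=A_4$, and prediction is equivalent to computing determinants mod 6.

Our reductions have depth $\mathcal O(\log n)$ with binary gates, apart from a constant number of layers of oracle calls. So we also learn when the exponent in $\mathcal O(\log^2t)$ can be improved.

**Corollary.** *Let $G$ be a finite solvable group that is not nilpotent. Its CA can be predicted by polynomial-size circuits of fan-in two and depth $o(\log^2t)$ if and only if $n\times n$ determinants mod $p$ have such circuits of depth $o(\log^2 n)$ for every prime $p$ dividing $|R|$.*

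## 6 Steering ancestral paths

We turn to the defect rule of [13]:

| $\star$ | 0 | 1 | $1'$ |
|---|---|---|---|
| 0 | 0 | 1 | $1'$ |
| 1 | 1 | 0 | 0 |
| $1'$ | $1'$ | 0 | 0 |

Call a site *occupied* if it is non-zero, and think of $1$ and $1'$ as two colors. Occupation evolves by addition mod 2. An occupied site has exactly one occupied parent, whose color it takes. Following these parents back gives its *ancestral path*, and prediction amounts to finding where this path meets the initial row.

In this section we use staggered coordinates. The sites are the pairs $(t,x)$ with $x\equiv t\pmod2$. A *solution* over a $\mathbb Z_2$-vector space $V$ is a $V$-valued function on the sites with

$$u(t+1,x)=u(t,x-1)+u(t,x+1).$$

Occupation is a solution over $\mathbb Z_2$. If $N$ is a power of two, every solution satisfies

$$u(t+8N,x)=u(t,x-8N)+u(t,x+8N). \tag{5}$$

A *block* assigns bits to the even offsets in $[-4N,4N]$ from its center. Its *right wing* consists of the offsets in $[2N,4N]$, and its *left wing* of those in $[-4N,-2N]$. Suppose the row at time 0 consists of two *parent* blocks centered at $\pm8N$, with zeros elsewhere. By (5), their sum appears at time $8N$ as a *child* block centered at $0$.

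We first encode vectors as blocks so that ancestral paths depend only on which vectors are zero.

**Lemma 5.** *For every finite $\mathbb Z_2$-vector space $V$, there are a power of two $N$ and a linear map $\iota$ from $V$ to blocks with the following properties. Both wings of $\iota(v)$ are non-zero for $v\ne0$. If the left and right parents are $\iota(f)$ and $\iota(g)$, with $f\ne g$, then:*

1. *If $g\ne0$, every occupied site in the child's right wing descends from the left wing of the right parent.*
2. *If $f=0$, the same is true of every occupied site in the child.*
3. *The mirror images of these two statements hold.*

**Proof.** Choose the linear map $\iota$ uniformly at random. Fix $f\neq g$ with $g\ne0$. Then $\iota(g)$ is uniform and independent of $\iota(f)$. It occupies the interval $[4N,12N]$.

The bit at $(t,x)$ is the initial bit at $x+t$ plus a combination of initial bits to its left. So in any one row, the bits with $4N\le x+t\le12N$ are independent and uniform.

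Call a site *exposed* if $N\le t\le8N$ and $6N\le x+t\le12N$. The light-cone of height $N$ above an exposed site has a uniform top row, since the coordinate sum on that row lies between $4N$ and $12N$.

The top rows that make the site occupied are in bijection with the $2^N$ upward paths from it. Indeed, if we set the sites of a path to 1, each row of the cone is determined by the row below it. So, given that the site is occupied, the first $N$ steps of its ancestral path form a simple random walk. (This is the mechanism behind Eloranta and Nummelin's theorem on rule 18 [6].)

By Hoeffding's inequality, the displacement after these steps exceeds $N/4$ in absolute value with probability at most $2e^{-N/32}$. There are $\mathcal O(N^2)$ exposed sites and a constant number of pairs $(f,g)$. Hence, for large $N$, the following holds with probability close to 1:

> $(*)$ For all such $f,g$, the ancestral path of each occupied exposed site has displacement at most $N/4$ after $N$ steps.

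The mirror image of $(*)$ and the condition on the wings also hold with probability close to 1. Fix $N$ and $\iota$ satisfying all three.

Now follow an ancestral path from the child. Let $x_m$ be its position at time $(8-m)N$, and put $z_m=x_m+(8-m)N$. Then

$$z_0\le12N,\qquad z_m-2N\le z_{m+1}\le z_m.$$

We first show that $x_8\le6N$. If some $z_m<6N$, then $x_8=z_8<6N$. Otherwise all eight stages begin at exposed sites, and $(*)$ gives $x_8\le4N+8\cdot N/4=6N$. So an ancestor in the right parent lies in $[4N,6N]$, which is its left wing. This proves (2).

If $x_0\ge2N$, then $z_0\ge10N$, and the first three stages begin at exposed sites. Therefore

$$x_8\ge2N-3N/4-5N>-4N.$$

The ancestor is not in the left parent, so it is in the right one. This proves (1), and (3) follows by reflection. ∎

Let $u$ be a solution over $V$, with coordinates $(\tau,\xi)$. Form an initial row by centering $\iota(u(0,\xi))$ at $8N\xi$ for each even $\xi$, with zeros between the blocks. By (5), the row at time $8N\tau$ consists of the blocks $\iota(u(\tau,\xi))$. The light-cone of each block meets only its two parents at the previous block time, so lemma 5 applies throughout.

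Define *lane* $\ell$ to consist of the right wings in column $\xi=\ell$ and the left wings in column $\xi=\ell+1$. Lemma 5 gives the following rule.

> **Lane rule.** In going back from block time $\tau+1$ to $\tau$, an ancestral path in a lane stays in that lane, with one exception. If $u(\tau,\xi)=0$, a path in lane $\xi$ moves to lane $\xi+1$, and a path in lane $\xi-1$ moves to lane $\xi-2$.

It remains to put zeros where we want them. Four dimensions are enough. Let $V=\mathbb F_4\times\mathbb Z_2^2$.

**Lemma 6.** *Let $W$ be a positive even integer. Take finitely many sites $(\tau_m,\xi_m)$ in the strip $0\le\xi\le W$ whose times differ pairwise by more than $4W$, and bits $\varepsilon_m$. There is a solution $u$ over $V$ whose zeros in the strip are exactly the sites $(\tau_m,\xi_m)$ with $\varepsilon_m=1$.*

*Each value of $u$ is an affine function of the $\varepsilon_m$, with coefficients computable in logarithmic space for polynomially bounded coordinates. In the strip, $u(\tau,\xi)$ depends on $\varepsilon_m$ only if $|\tau-\tau_m|\le2W$.*

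**Proof.** Define a function on the sites by

$$Y(-r,\xi)=\binom{(\xi+r)/2}{r}\bmod2\qquad(0\le r\le\xi).$$

Set $Y=0$ at all other sites with $\xi\ge-1$, and extend it by $Y(\tau,\xi)=Y(\tau,-2-\xi)$. The equation for a solution holds by Pascal's identity in the columns $\xi\ge0$, and by symmetry in the others.

Consider the three solutions

$$\pi_1(\tau,\xi)=Y(\tau,\xi+W),\qquad \pi_2(\tau,\xi)=Y(\tau-W,\xi+W),\qquad \pi_3(\tau,\xi)=\pi_2(\tau,-\xi).$$

All three equal 1 at the origin. For $|\xi|\le W$, their supports satisfy respectively

$$-2W\le\tau\le0,\qquad -\xi\le\tau\le W,\qquad \xi\le\tau\le W.$$

So the origin is the only site with $|\xi|\le W$ at which all three equal 1.

Let $\zeta\in\mathbb F_4$ have order 3. Since $\zeta^{\xi-1}+\zeta^{\xi+1}=\zeta^\xi$, the function $(\zeta^\xi,0,0)$ is a solution with no zeros. Put

$$u(\tau,\xi)=(\zeta^\xi,0,0)+\sum_m\varepsilon_m\,\big(\zeta^{\xi_m}\pi_1,\ \pi_1+\pi_2,\ \pi_1+\pi_3\big),$$

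where the $m$-th term is evaluated at $(\tau-\tau_m,\xi-\xi_m)$.

At any site of the strip, at most one term of the sum is non-zero. For $u$ to vanish, that term must have $\varepsilon_m=1$ and $\pi_1=\pi_2=\pi_3=1$, so the site is $(\tau_m,\xi_m)$. There $u$ does vanish. The remaining claims follow from the formula. ∎

## 7 The complexity of defect motion

The problem $\mathrm{WALK}$ takes bits $e_{i,x}$ for $0\le i,x<n$ and a threshold $0\le\theta\le n$. It asks whether $x_n\ge\theta$, where

$$x_0=0,\qquad x_{i+1}=x_i+e_{i,x_i}.$$

The problem $\mathrm{SUBSEQUENCE}$ takes two sequences of integers and asks whether the first can be obtained from the second by deleting entries.

$\mathrm{WALK}$ is a form of reachability in layered grid graphs of out-degree one, which Allender, Barrington, Chakraborty, Datta and Roy [1] showed to be $\mathbf{NC}^1$-hard. We include a short proof for our version.

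**Lemma 7.** *$\mathrm{WALK}$ is equivalent to $\mathrm{SUBSEQUENCE}$. It lies in $\mathbf L$ and is $\mathbf{NC}^1$-hard under $\mathbf{AC}^0$ reductions.*

**Proof.** Membership in $\mathbf L$ is clear. The greedy test of whether $v_0,\ldots,v_{\theta-1}$ is a subsequence of $w_0,\ldots,w_{n-1}$ is the walk in which $e_{i,x}=1$ when $x<\theta$ and $w_i=v_x$.

Conversely, go through the bits $e_{i,x}$ with $i$ increasing and, for each $i$, with $x$ decreasing. Write down $x$ if the bit is 1, and $-1$ otherwise. Then $x_n\ge\theta$ exactly when $0,\ldots,\theta-1$ is a subsequence of the result.

For hardness, let *move $x$* advance the walker by one if it is at $x$. A move, possibly conditional on an input literal, is one row of $e$. Let $\varphi$ be a formula with negations only at its leaves and with $w$ AND gates. We build a program, using only moves $0,\ldots,w$, that takes the walker from $0$ to $w+\varphi$.

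A literal is a conditional move $0$. Suppose $\varphi$ and $\psi$ have $w$ and $w'$ AND gates.

- For $\varphi\wedge\psi$, run the program for $\varphi$, then that for $\psi$ shifted by $w+1$, then the moves $w,\ldots,w+w'$.
- For $\varphi\vee\psi$, run the program for $\varphi$, then the moves $w+1,\ldots,w+w'$, then the program for $\psi$ shifted by $w$.

The walker ends at $w+w'+1+(\varphi\wedge\psi)$ or $w+w'+(\varphi\vee\psi)$, as required. The program has at most quadratic length, and for formulas of logarithmic depth it can be listed in logarithmic space. ∎

Say that a row has a *single defect* if every $1$ lies to the left of every $1'$.

**Theorem 3.** *$\mathrm{PRED}(\star)$ is equivalent to $\mathrm{SUBSEQUENCE}$, and so is its restriction to rows with a single defect. Both problems are in $\mathbf L$ and are $\mathbf{NC}^1$-hard under $\mathbf{ACC}^0[2]$ many-one reductions.*

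**Proof.** Parity reduces to $\mathrm{WALK}$, by making $e_{i,x}$ independent of $x$. It also reduces to $\star$ on rows of one color, by taking $t+1$ to be a power of two. So in proving equivalence we may use sums mod 2 freely.

To predict $\star$, first compute in $\mathbf{ACC}^0[2]$ which sites are occupied. In the coordinates of section 2, let $e_{i,x}=1$ when $s_{t-i-1,x}$ is an unoccupied site of the light-cone. If $s_{t,0}$ is occupied, this walk is its ancestral path. Querying all thresholds in parallel locates its ancestor, and hence gives its color.

Conversely, take an instance of $\mathrm{WALK}$. Go through its bits with $i$ increasing and, for each $i$, with $x$ decreasing. For each bit list two columns, first $2x$ and then $2x+1$, and attach the bit $e_{i,x}$ to both. This defines $\xi_m$ and $\varepsilon_m$ for $1\le m\le2n^2$. Put

$$W=2n+2,\qquad \Theta=6W(2n^2+1),\qquad \tau_m=\Theta-6Wm+(\xi_m\bmod2).$$

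Take $u$ from lemma 6 and encode it by lemma 5. The map $\iota$ is a fixed finite table, independent of the instance.

We have $u(\Theta,0)=(1,0,0)$ for every input. Fix an occupied site in the right wing of this block. Its ancestral path starts in lane 0 and passes the times $\tau_1,\tau_2,\ldots$ in that order.

By the lane rule, zeros in columns $2x$ and then $2x+1$ carry a path from lane $2x$ to lane $2x+2$, and leave a path in any other even lane alone. Since $x$ decreases for fixed $i$, the path advances in this way at most once for each $i$. After the bits with index $i$, it is in lane $2x_{i+1}$. It never leaves the strip, and it ends in the right wing of the initial block centered at $16Nx_n$.

Color the occupied initial sites $1'$ if their position is at least $16N\theta$, and $1$ otherwise. This row has a single defect, and the chosen site has color $1'$ exactly when $x_n\ge\theta$.

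The light-cone of that site has height $8N\Theta=\mathcal O(n^3)$. By lemma 6, its initial row is computable in $\mathbf{ACC}^0[2]$. Lemma 7 completes the proof. ∎

Moore and Pnin [13, section 7] observed that the coding $0=00$, $1=01$, $1'=10$ turns $\star$ into rule 18 on rows with a single defect. Also, majority is in $\mathbf{NC}^1$ but not in $\mathbf{ACC}^0[p]$ for any prime $p$ [15, 16]. This gives:

**Corollary.** *Predicting rule 18 on rows in $\{00,01\}^*\{00,10\}^*$ is equivalent to $\mathrm{SUBSEQUENCE}$. It is in $\mathbf L$. It is not in $\mathbf{ACC}^0[p]$ for any prime $p$, and it is not in $\mathbf{ACC}^0$ unless $\mathbf{ACC}^0=\mathbf{NC}^1$.*

## 8 Conclusion

The periodic wiring of a CA does make prediction easier than general circuit evaluation, and for solvable groups we can now say by how much. It reduces the nilpotent quotient $G/R$ to modular sums. Each prime dividing $|R|$ keeps the full difficulty of linear algebra, so a general algorithm faster than $\mathcal O(\log^2t)$ would also speed up determinants. A single defect of rule 18 can be followed in logarithmic space, although it can still evaluate any Boolean formula.

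Two questions remain. When $|R|$ has several prime factors, theorem 2 uses Turing reductions, and many-one reductions may also detect the order of the layers. Is the CA of $S_4$ many-one complete for $\mathbf{Mod}_2\mathbf L$ with a $\mathbf{Mod}_3\mathbf L$ oracle? And can a single defect be predicted in $\mathbf{NC}^1$? By theorem 3, this is possible exactly when $\mathrm{SUBSEQUENCE}$ is in $\mathbf{NC}^1$.
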